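\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[left=1in, right=1in]{geometry}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\vb}{\boldsymbol b}
\newcommand{\ve}{\boldsymbol e}
\newcommand{\vr}{\boldsymbol r}
\newcommand{\vs}{\boldsymbol s}
\newcommand{\vx}{\boldsymbol x}
\newcommand{\vy}{\boldsymbol y}
\newcommand{\vz}{\boldsymbol z}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mH}{\mathbf H}
\newcommand{\mI}{\mathbf I}
\newcommand{\mT}{\mathbf T}
\newcommand{\mPhi}{\boldsymbol\Phi}

\begin{document}

\title[Convergence of the Divide-and-Conquer Algorithm]{A Short Proof of Exponential Convergence for the Divide-and-Conquer Algorithm on Networks}
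\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the divide-and-conquer algorithm of Emirov, Song and Sun, which minimizes a strongly convex sum of local functions on a graph of polynomial growth. We give a short, self-contained proof of their main theorem: the algorithm converges exponentially in every $\ell^p$, $1\le p\le\infty$, under their hypotheses and with their explicit rate. The proof compares the error of a local solution on two concentric balls and telescopes the resulting scalar inequality. It uses no inverse matrices and no off-diagonal decay estimates. The same argument gives the same rate for least squares with an $\ell^1$ penalty, which the original theorem does not cover.
\end{abstract}

\maketitle

\section{Introduction}

Many estimation and control tasks on sensor networks and power grids have one unknown for each agent and couple only agents that are close to each other. When the network is modeled by a connected undirected graph $\cG=(V,E)$ with $N$ vertices, such a task takes the form
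\begin{equation}\label{problem}
\min_{\vx\in\bR^N}\Big\{F(\vx)=\sum_{i\in V}f_i(\vx)\Big\},
\end{equation}
where $f_i$ involves only the variables near $i$. Emirov, Song and Sun \cite{ESS21} proposed a divide-and-conquer (DAC) algorithm for \eqref{problem}. Each fusion center minimizes $F$ over an enlargement of its own region, with all other variables frozen, and retains the values on its own region. For quadratic $F$ this is the restricted additive Schwarz iteration \cite{CS99}. Their main result \cite[Theorem 4.1]{ESS21} states that, for a large enough overlap, the algorithm converges exponentially in every $\ell^p$, at an explicit rate that depends neither on $N$ nor on the sizes of the regions. Our purpose is to give a simpler proof of that theorem.

The proofs of such theorems known to us rest on the off-diagonal decay of inverse matrices, in the tradition of \cite{DMS84}. In \cite{ESS21}, the gradient is linearized at two different pairs of points, and one of the two resulting matrices is truncated, padded and inverted. A first lemma, modeled on \cite{JCS19}, uses a Neumann series to bound the entries of $\mA^{-1}$ and $\mA^{-1}\mB$ for banded $\mA$ and $\mB$. The local pieces are then assembled into a global error matrix. Its Schur norm is bounded through a second lemma, proved by summation by parts and a limit of Riemann sums. The sequel \cite{ESS25} on constrained problems also starts from the decay of an inverse. So does the earlier analysis of Shin, Zavala and Anitescu \cite{SZA20}, which treats quadratic $F$ in $\ell^\infty$, with a rate involving the total coupling between an enlarged region and its complement. Related sensitivity bounds are in \cite{Brown20,SAZ22}.

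Our proof estimates the error vector itself. Put $q=1-c/L$, where $c$ and $L$ are the convexity and smoothness constants of $F$. Let $a_k$ be the Euclidean norm of the error of a local solution on the $k$-th ball of a concentric family, and let $b_k$ be the norm of the error in the frozen variables on that ball. A gradient step contracts by the factor $q$, reads only nearby variables, and does not move the variables that have been optimized. Hence
\begin{equation}\label{idea}
a_k\le q\,a_{k+1}+b_k,\qquad\text{and so}\qquad a_0\le\sum_{k\ge0}q^kb_k .
\end{equation}
Small balls contain no frozen variables, so only a tail of the series remains, and the theorem follows by counting the vertices in a ball.

The ingredients of \eqref{idea} are classical. The contraction is the one that generates the Neumann series in \cite{ESS21,JCS19}. Iterating an inequality over nested sets is the usual route to decay estimates of Saint-Venant or Caccioppoli type, see \cite{MP14}. It was recently used by Buchholz and D\"orner \cite{BD26} for a finite element Schwarz method with two subdomains, and by Gr\"une and Sperl \cite{GS26} for nonlinear optimal control on graphs. Two choices adapt it to the present theorem. We center the balls at a single vertex, which gives a pointwise bound free of the sizes of the regions. We also let the balls grow past the boundary of the enlarged region, which removes the need for a separate stability estimate for the local problem.

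Section \ref{prelim.sec} fixes the hypotheses and Section \ref{alg.sec} describes the algorithm. Section \ref{conv.sec} states the convergence theorem and its extension to nonsmooth penalties, see Theorems \ref{main.thm} and \ref{penalty.thm}. Both are proved in Section \ref{proof.sec}.

\section{Preliminaries}\label{prelim.sec}

The setting is that of \cite{ESS21}. We write vectors as $\vx=(x(i))_{i\in V}$ and their $\ell^p$ norms as $\|\vx\|_p$. For $W\subset V$, the diagonal matrix $\mI_W$ keeps the coordinates in $W$ and sets the others to zero.

\subsection{Graphs of polynomial growth}
Let $\rho$ be the shortest-path distance on $\cG$, and let $B(i,t)=\{j\in V:\rho(i,j)\le t\}$.

\begin{assumption}\label{graph.assump}
The graph $\cG$ is finite, connected and undirected, and there are constants $d,D_1>0$ with
\begin{equation}\label{growth}
\#B(i,t)\le D_1(t+1)^d,\qquad i\in V,\ t\ge0 .
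\end{equation}
\end{assumption}

In \cite{ESS21}, $d$ and $D_1$ are the Beurling dimension and density of $\cG$. Any pair satisfying \eqref{growth} will do here. We read $d!$ as $\Gamma(d+1)$.

\subsection{Objective functions}
A matrix indexed by $V$ has \emph{geodesic-width} at most $t$ if its $(i,j)$ entry vanishes whenever $\rho(i,j)>t$. The symbol $\preceq$ denotes the semidefinite order on symmetric matrices.

\begin{assumption}\label{local.assump}
For some $m\ge1$, every $f_i$ is a $C^1$ function of the variables $x(j)$, $j\in B(i,m)$.
\end{assumption}

\begin{assumption}\label{global.assump}
There are constants $0<c<L$ such that, for all $\vx,\vy\in\bR^N$,
\begin{equation}\label{secant}
\nabla F(\vx)-\nabla F(\vy)=\mPhi(\vx,\vy)(\vx-\vy)
\end{equation}
for some symmetric matrix $\mPhi(\vx,\vy)$ of geodesic-width at most $2m$ with $c\mI\preceq\mPhi(\vx,\vy)\preceq L\mI$.
\end{assumption}

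In particular $F$ is strongly convex, so it has exactly one minimizer on each affine subspace of $\bR^N$. We denote the solution of \eqref{problem} by $\hat\vx$.

\subsection{Fusion centers and their vertex sets}
Let $\Lambda\subset V$ be the set of fusion centers. Their \emph{governing vertex sets} $D_\lambda$, $\lambda\in\Lambda$, form a partition of $V$. For a real number $R\ge1$, the \emph{extended $R$-neighbors} are any sets $D_{\lambda,R}\subset V$ such that
\begin{equation}\label{overlap}
B(i,R)\subset D_{\lambda,R}\qquad\text{for all } i\in D_\lambda .
\end{equation}
Equivalently, $D_{\lambda,R}$ contains $D_\lambda$ and $\rho(D_\lambda,V\setminus D_{\lambda,R})>R$. These sets may have any size, and a vertex may lie in any number of the sets $D_{\lambda,R}$.

\section{Divide-and-conquer algorithm}\label{alg.sec}

Starting from any $\vx^0\in\bR^N$, the DAC algorithm computes, for $n\ge0$,
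\begin{subequations}\label{dac}
\begin{align}
\vz^n_\lambda&=\arg\min\big\{F(\vz):\ \vz\in\bR^N,\ \vz=\vx^n\text{ on }V\setminus D_{\lambda,R}\big\},\qquad\lambda\in\Lambda,\label{dac.a}\\
\vx^{n+1}&=\sum_{\lambda\in\Lambda}\mI_{D_\lambda}\vz^n_\lambda .\label{dac.b}
\end{align}
\end{subequations}
This is \cite[(3.1)]{ESS21}, where the local solution $\boldsymbol w^n_\lambda$ is the restriction of $\vz_\lambda^n$ to $D_{\lambda,R}$. Assumption \ref{local.assump} allows each fusion center to carry out \eqref{dac.a} with nearby data only, see \cite[Algorithm 2]{ESS21}.

\section{Exponential convergence via concentric balls}\label{conv.sec}

Set $q=1-c/L\in(0,1)$. The rate in \cite[(4.1)]{ESS21} is
\begin{equation}\label{delta}
\delta_R=\frac{D_1\,d!\,L^2(2m)^d}{c(L-c)\,|\ln q|^d}\,(R+2)^d\,q^{R/(2m)},
\end{equation}
which tends to zero as $R\to\infty$.

\begin{theorem}[{Emirov, Song and Sun \cite[Theorem 4.1]{ESS21}}]\label{main.thm}
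Under Assumptions \ref{graph.assump}--\ref{global.assump}, the iterates of \eqref{dac} satisfy
\begin{equation}\label{main.eq}
\|\vx^n-\hat\vx\|_p\le(\delta_R)^n\,\|\vx^0-\hat\vx\|_p,\qquad n\ge0,\ 1\le p\le\infty .
\end{equation}
Thus they converge exponentially to $\hat\vx$ in every $\ell^p$ whenever $\delta_R<1$.
\end{theorem}

Everything follows from the two-ball inequality \eqref{idea}, whose precise form is \eqref{twoball} in Section \ref{main.proof}. That inequality needs only an upper bound on each coordinate of the error, rather than a linear equation for it. For this reason it survives the addition of a separable convex penalty.

\begin{theorem}\label{penalty.thm}
Suppose that Assumptions \ref{graph.assump}--\ref{global.assump} hold, and let $g_i:\bR\to\bR$, $i\in V$, be convex. If $F(\vx)$ is replaced by $F(\vx)+\sum_{i\in V}g_i(x(i))$ in both \eqref{problem} and \eqref{dac.a}, then \eqref{main.eq} holds with the same $\delta_R$.
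\end{theorem}

The proof is in Section \ref{penalty.proof}. An example is the LASSO objective $\frac12\|\mH\vx-\vb\|_2^2+\mu\|\vx\|_1$, where $\mu\ge0$, $\mH$ has geodesic-width at most $m$, and $c\mI\preceq\mH^T\mH\preceq L\mI$. For this problem, convergence was observed numerically but not proved in \cite[Section 5.2]{ESS21}. Theorem \ref{penalty.thm} proves it once $\delta_R<1$, which requires a larger overlap than the one used in those experiments. See \cite{SAZ20} for a related result on constrained quadratic programs.

\section{Proofs}\label{proof.sec}

\subsection{Proof of Theorem \ref{main.thm}}\label{main.proof}
Fix $n\ge0$ and put $\vr=\vx^n-\hat\vx$. It suffices to show that $\|\vx^{n+1}-\hat\vx\|_p\le\delta_R\|\vr\|_p$.

\smallskip
\emph{Step 1: the error at one vertex.}
Let $i\in D_\lambda$, and write
\[
\Omega=D_{\lambda,R},\qquad \ve=\vz^n_\lambda-\hat\vx,\qquad \mT=\mI-L^{-1}\mPhi(\vz^n_\lambda,\hat\vx),\qquad B_k=B(i,2mk),\ \ k\ge0 .
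\]
Both $\nabla F(\vz^n_\lambda)$ and $\nabla F(\hat\vx)$ vanish on $\Omega$, and $\vz_\lambda^n=\vx^n$ off $\Omega$. By \eqref{secant},
\begin{equation}\label{fixed}
\ve=\mT\ve\ \text{ on }\Omega,\qquad \ve=\vr\ \text{ on }V\setminus\Omega .
\end{equation}
The matrix $\mT$ has geodesic-width at most $2m$, so $\mT\ve=\mT\,\mI_{B_{k+1}}\ve$ on $B_k$. Its $\ell^2$ operator norm is at most $q$, since $\mathbf 0\preceq\mT\preceq q\mI$. Splitting $B_k$ into $B_k\cap\Omega$ and $B_k\setminus\Omega$, we get
\begin{equation}\label{twoball}
\|\mI_{B_k}\ve\|_2\le q\,\|\mI_{B_{k+1}}\ve\|_2+\|\mI_{B_k\setminus\Omega}\,\vr\|_2,\qquad k\ge0 .
\end{equation}
Multiply by $q^k$ and sum over $k$. The terms containing $\ve$ telescope, and $q^k\|\mI_{B_k}\ve\|_2\le q^k\|\ve\|_2\to0$. Moreover $B_0=\{i\}$, and by \eqref{overlap} the set $B_k\setminus\Omega$ is empty when $2mk\le R$. Using \eqref{dac.b} and $\|\cdot\|_2\le\|\cdot\|_1$, we obtain
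\begin{equation}\label{pointwise}
|x^{n+1}(i)-\hat x(i)|=|e(i)|\le\sum_{k>R/(2m)}q^ks_k(i),\qquad\text{where }\ s_k(i)=\sum_{j\in B(i,2mk)}|r(j)| .
\end{equation}
This bound does not involve $\lambda$, and it holds for every $i\in V$.

\smallskip
\emph{Step 2: counting.}
Let $M_k=D_1(2mk+1)^d$. By \eqref{growth}, each ball $B(i,2mk)$ has at most $M_k$ vertices, and each vertex $j$ lies in $B(i,2mk)$ for at most $M_k$ centers $i$. Hence $\|\vs_k\|_p\le M_k\|\vr\|_p$. This is clear for $p=\infty$, and for $p<\infty$ H\"older's inequality gives
\[
\sum_{i\in V}s_k(i)^p\le M_k^{p-1}\sum_{i\in V}\sum_{j\in B(i,2mk)}|r(j)|^p\le M_k^p\,\|\vr\|_p^p .
\]
Taking $\ell^p$ norms in \eqref{pointwise} now yields
\begin{equation}\label{gamma}
\|\vx^{n+1}-\hat\vx\|_p\le\gamma_R\|\vr\|_p,\qquad\text{where }\ \gamma_R=D_1\sum_{k>R/(2m)}(2mk+1)^dq^k .
\end{equation}
As $\gamma_R$ is the tail of a convergent series, this already proves exponential convergence for large $R$. To recover the stated rate, we check that $\gamma_R\le\delta_R$.

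\smallskip
\emph{Step 3: the constant.}
Write $k=\lfloor R/(2m)\rfloor+l$ with $l\ge1$. Then $q^k\le q^{R/(2m)}q^{l-1}$ and $2mk+1\le R+1+2ml\le 2m(R+2)\,l$. Since $q(1-q)\,q^{l-1}=|\ln q|\int_l^{l+1}q^t\,dt$, we have
\[
\frac{\gamma_R}{D_1(2m)^d(R+2)^dq^{R/(2m)}}\le\sum_{l\ge1}l^dq^{l-1}
\le\frac{|\ln q|}{q(1-q)}\int_0^\infty t^dq^t\,dt=\frac{d!}{q(1-q)\,|\ln q|^d}.
\]
Because $q(1-q)=c(L-c)/L^2$, this says exactly that $\gamma_R\le\delta_R$. \qed

\subsection{Proof of Theorem \ref{penalty.thm}}\label{penalty.proof}
The penalized objective is continuous and strongly convex, so $\hat\vx$ and $\vz^n_\lambda$ are again well defined. Keep the notation of Step 1, with $\mPhi=\mPhi(\vz_\lambda^n,\hat\vx)$ still the matrix associated with $F$. For $j\in\Omega$, optimality in the $j$-th coordinate gives
\[
-\partial_jF(\vz^n_\lambda)\in\partial g_j\big(z^n_\lambda(j)\big)\qquad\text{and}\qquad-\partial_jF(\hat\vx)\in\partial g_j\big(\hat x(j)\big).
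\]
The subdifferential $\partial g_j$ is monotone, so \eqref{secant} implies $e(j)\,(\mPhi\ve)(j)\le0$. Therefore
\[
|e(j)|\le\big|e(j)-L^{-1}(\mPhi\ve)(j)\big|=|(\mT\ve)(j)|,\qquad j\in\Omega .
\]
This inequality can replace the first identity of \eqref{fixed} in the derivation of \eqref{twoball}. The rest of Section \ref{main.proof} is unchanged. \qed

\begin{remark}
Step 1 also handles inexact local solutions in the setting of Theorem \ref{main.thm}. Suppose that $\vz_\lambda^n=\vx^n$ off $\Omega$, but only $\|\mI_\Omega\nabla F(\vz_\lambda^n)\|_\infty\le\epsilon_n$. Then $\ve=\mT\ve+L^{-1}\nabla F(\vz^n_\lambda)$ on $\Omega$, so the right side of \eqref{twoball} gains the term $L^{-1}M_k^{1/2}\epsilon_n$. Consequently
\[
\|\vx^{n+1}-\hat\vx\|_\infty\le\delta_R\|\vx^n-\hat\vx\|_\infty+C\epsilon_n,\qquad C=L^{-1}\sum_{k\ge0}q^kM_k^{1/2}.
\]
The companion estimate \cite[Theorem 4.2]{ESS21} is stated with $(L-c)L^{-2}\delta_R$ in the role of $C$, but that constant is too small. Indeed, take $F(\vx)=\frac c2\|\vx\|_2^2$, $\vx^0=\hat\vx=\mathbf 0$ and $\epsilon_0>0$. Local solutions equal to $\epsilon_0/c$ on $D_{\lambda,R}$ are admissible, and they give $\|\vx^1-\hat\vx\|_\infty=\epsilon_0/c$ for every $R$, whereas $(L-c)L^{-2}\delta_R<1/c$ when $\delta_R<1$. This does not affect Theorem \ref{main.thm}.
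\end{remark}

\begin{thebibliography}{99}

\bibitem{Brown20}
R.~Brown et al., \emph{On local computation for optimization in multi-agent systems}, arXiv:2002.12313, 2020.

\bibitem{BD26}
T.~Buchholz and J.~D\"orner, \emph{A discrete Saint-Venant principle for finite element discretizations of elliptic problems}, arXiv:2604.22426, 2026.

\bibitem{CS99}
X.-C.~Cai and M.~Sarkis, \emph{A restricted additive Schwarz preconditioner for general sparse linear systems}, SIAM J. Sci. Comput., 21 (1999), pp.~792--797.

\bibitem{DMS84}
S.~Demko, W.~F.~Moss, and P.~W.~Smith, \emph{Decay rates for inverses of band matrices}, Math. Comp., 43 (1984), pp.~491--499.

\bibitem{ESS21}
N.~Emirov, G.~Song, and Q.~Sun, \emph{A divide-and-conquer algorithm for distributed optimization on networks}, arXiv:2112.02197. All citations refer to the version of December 2021.

\bibitem{ESS25}
N.~Emirov, G.~Song, and Q.~Sun, \emph{Exponential convergence of a distributed divide-and-conquer algorithm for constrained convex optimization on networks}, arXiv:2510.01511, 2025.

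\bibitem{GS26}
L.~Gr\"une and M.~Sperl, \emph{Decaying sensitivity of the zero solution for a class of nonlinear optimal control problems}, arXiv:2602.05020, 2026.

\bibitem{JCS19}
J.~Jiang, C.~Cheng, and Q.~Sun, \emph{Nonsubsampled graph filter banks and distributed implementation}, arXiv:1709.04107, 2017.

\bibitem{MP14}
A.~M{\aa}lqvist and D.~Peterseim, \emph{Localization of elliptic multiscale problems}, Math. Comp., 83 (2014), pp.~2583--2603.

\bibitem{SAZ20}
S.~Shin, M.~Anitescu, and V.~M.~Zavala, \emph{Overlapping Schwarz decomposition for constrained quadratic programs}, arXiv:2003.07502, 2020.

\bibitem{SAZ22}
S.~Shin, M.~Anitescu, and V.~M.~Zavala, \emph{Exponential decay of sensitivity in graph-structured nonlinear programs}, SIAM J. Optim., 32 (2022), pp.~1156--1183.

\bibitem{SZA20}
S.~Shin, V.~M.~Zavala, and M.~Anitescu, \emph{Decentralized schemes with overlap for solving graph-structured optimization problems}, arXiv:1810.00491, 2018.

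\end{thebibliography}

\end{document}
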